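# Competitive Equilibria with Unequal Budgets: The Cost of Indivisibility for Max-Min Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Andelman, Feldman, Fiat and Mansour showed that, for divisible items and additive valuations, anonymous prices and unequal token budgets support the Rawlsian max-min allocation. We ask how much of the max-min value survives when items are indivisible and the equilibrium must remain exact.

For $n$ additive agents who may demand several units of an item, we construct markets in which every equilibrium, for every choice of budgets, loses a factor $\Omega(n/\log n)$. If demand is capped at one unit per item, the loss can still be $\Omega(n^{1/3})$. Conversely, for positive additive valuations and under either convention, any target allocation is approximated within a factor $160n$, for every agent, by an exact equilibrium. For targets with one item per agent the factor improves to $O(n/\log n)$, so the first lower bound is tight for such targets. For submodular valuations no bound in terms of $n$ exists.

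## 1 Introduction

We consider a planner who wants a market to produce a desirable allocation. She posts item prices and hands out tokens, which have no value outside the market. Every agent then buys her favorite affordable bundle.

The power of such a planner has been studied in several settings:

1. For convex economies, the second welfare theorem of Arrow and Debreu [Arr51, Deb51] supports Pareto optimal allocations by prices. Andelman, Feldman, Fiat and Mansour [AFFM21] compute such prices and budgets for divisible items and positive additive valuations, with the max-min allocation as their main application. They ask about extensions to indivisible items and to submodular valuations.
2. For indivisible items, with agents demanding subsets, Babaioff, Nisan and Talgam-Cohen show that every Pareto optimal allocation between two additive agents can be supported [BNT21]. They also give an unsupportable Pareto optimal allocation for two non-additive agents [BNT19].
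3. Barman and Krishnamurthy [BK19] round an equilibrium of a divisible market to an integral one, changing each budget by at most the largest price. This gives no multiplicative guarantee, since one item may carry all of an agent's value.
4. Other work relaxes the problem. Budish [Bud11] lets the market clear approximately, and Miralles and Pycia [MP21] prove a second welfare theorem for lotteries.

We keep the equilibrium exact: all items are sold, and no agent can afford anything better than her own bundle. We let the planner miss her target allocation, and measure how much value the agents lose as a result.

With indivisible items there are two conventions for demand. Under *unrestricted* demand an agent sees only prices, and may ask for any nonnegative integer number of units of each item, as in [DPS03]. Under *capped* demand she may ask for at most one unit of each, as in [BNT21]. Capped demand is the literal analogue of the definition in [AFFM21], although the prices constructed there work under either convention. Every equilibrium for unrestricted demand is also one for capped demand.

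**Main result:** Consider $n$ agents with positive additive valuations over indivisible items.

- There are markets in which every equilibrium falls short of the max-min value by a factor $\Omega(n/\log n)$ under unrestricted demand (Theorem 3.1). Under capped demand there are markets with factor $\Omega(n^{1/3})$ (Theorem 3.4).
- Under both conventions, and for any number of items, some equilibrium gives every agent a $1/(160n)$ fraction of her value in any given target. If the target gives each agent one item, the fraction improves to $(\ln n)/(80n)$ (Theorem 4.1).

A toy example shows why the pricing of [AFFM21] cannot give a positive result of this kind.

- There are two items. Agent 1 values them at $(1,1000)$ and agent 2 at $(0.01,1)$. Giving item $i$ to agent $i$ yields value 1 for both. Every other allocation leaves someone with at most $0.01$.
- Suppose that each agent must maximize value per token, as in a divisible market. Supporting the good allocation then requires both $p_2\ge 1000p_1$ and $p_2\le 100p_1$, which no positive prices satisfy. Changing the numbers makes the loss arbitrarily large.
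- With indivisible items, prices $(2,3)$ and budgets $(2,3)$ do support the good allocation, because agent 1 cannot buy part of item 2.

So indivisibility can help the planner, and our upper bound uses this help. The lower bounds show its limits.

We also show that additivity cannot be relaxed to submodularity (Theorem 5.1). Even with four divisible items and two nearly additive agents, it can happen that every equilibrium gives everything to one agent.

To the best of our knowledge, no earlier work gives a lower bound on this loss that grows with $n$, or an upper bound that depends only on $n$.

### 1.1 Roadmap for this paper

Section 2 gives the model. Section 3 contains the two lower bounds. Section 4 proves the upper bounds by a Brouwer fixed point argument followed by rounding, with an overview in Section 4.1. Section 5 treats submodular valuations, and Section 6 lists the remaining gaps.

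## 2 Model and Problem

There are $n\ge2$ agents and a set $I$ of $m$ indivisible items, with one unit of each. Agent $i$ has value $v_{i,j}>0$ for item $j$. A *bundle* is a vector $z\in\mathbb Z_{\ge0}^m$, and sets of items are identified with 0/1 vectors. Except in Section 5, valuations are additive: $v_i(z)=\sum_j z_jv_{i,j}$. For prices $p_j\ge0$ we write $p(z)=\sum_j z_jp_j$.

An *allocation* is a partition $X=(X_1,\dots,X_n)$ of $I$. The *max-min value* is $\max_X\min_i v_i(X_i)$.

**Definition 2.1.** An allocation $X$, prices $p$ and budgets $b$ form an *equilibrium* if, for every agent $i$, we have $p(X_i)\le b_i$, and $v_i(z)\le v_i(X_i)$ for every bundle $z$ with $p(z)\le b_i$. They form a *capped equilibrium* if the second condition is required only for $z\in\{0,1\}^m$.

### 2.1 Main problem

A *target* is a tuple $S=(S_1,\dots,S_n)$ of disjoint nonempty sets of items. An allocation $X$ *$\alpha$-approximates* $S$ if $v_i(X_i)\ge v_i(S_i)/\alpha$ for all $i$. We seek the smallest $\alpha$, as a function of $n$, such that every target is $\alpha$-approximated by an equilibrium allocation. The planner is free to choose both prices and budgets.

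If the max-min value is positive, then a max-min allocation is a target. So an upper bound on $\alpha$ also bounds the loss in max-min value.

## 3 Markets where Every Equilibrium is Far from Max-Min

### 3.1 Overview

In both constructions, giving everyone more than a small value forces certain agents to hold certain items. We then derive contradictory price inequalities from the following observation.

**Exchange rule.** In an equilibrium, if $Y\subseteq X_i$ and $v_i(z)>v_i(Y)$, then $p(z)>p(Y)$. Otherwise agent $i$ would replace $Y$ by $z$. The same holds in a capped equilibrium when $z$ is a set disjoint from $X_i$.

The first market is a chain in which every agent owns a house and prefers the next one. She is also forced to own a small perk. The next house must cost more than her house and perk together, so prices grow exponentially along the chain. The last agent can then afford too many units of the first house.

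In the second market, items that other agents cannot give up play the role of the additional units.

### 3.2 Unrestricted demand

**Theorem 3.1.** Let $n\ge7$ and $k=\lfloor (n-1)/\log_2 n\rfloor$. There is an additive market with $n$ agents and a target with one item per agent, worth $k-1$ to every agent, such that every equilibrium leaves some agent with value at most 2.

Note that $k\ge2$. The items are houses $h_1,\dots,h_n$, perks $e_1,\dots,e_{n-1}$, and $nk$ grains. The main values are as follows.

- Every agent $i$ values $h_i$ at $k-1$.
- Every agent $i<n$ values $h_{i+1}$ at $k+1$ and $e_i$ at $1$.
- Agent $n$ values $h_1$ at $1$.

All remaining values are *minor*. With $\eta=1/((k+1)m)$, any other house is worth $(k+1)\eta$, a grain is worth $\eta$, and any other perk is worth $\eta/2$. The minor values of an agent sum to at most 1.

Assume for contradiction that some equilibrium gives every agent value greater than 2. The next two lemmas refer to this equilibrium.

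**Lemma 3.2.** Every agent $i$ holds $h_i$. Moreover, $p(h_1)<\dots<p(h_n)$, and $p(e_i)>p(h_i)/k$ for all $i<n$.

*Proof.* Without $h_n$, agent $n$ has value at most 2, so she holds it. An agent $i<n$ who holds neither $h_i$ nor $h_{i+1}$ also has value at most 2. By downward induction, she holds $h_i$.

Agent $i<n$ strictly prefers $h_{i+1}$ to $h_i$. She also strictly prefers $k$ units of $e_i$ to $h_i$. The exchange rule gives both inequalities. ∎

The grains prevent the planner from giving a perk to someone else.

**Lemma 3.3.** Every agent $i<n$ holds $e_i$.

*Proof.* Suppose that another agent holds $e_i$. She strictly prefers one unit of any grain $g$ to $e_i$. Hence every grain satisfies
$$p(g)>p(e_i)>p(h_i)/k\ge p(h_1)/k.$$
There are $nk$ grains, so some agent holds $k$ of them, and together these cost more than $h_1$. They are worth $k\eta$ to her, whereas $h_1$ is worth at least $(k+1)\eta$. This contradicts the exchange rule. ∎

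*Proof of Theorem 3.1.* The target is $S_i=\{h_i\}$. In the assumed equilibrium, agent $i<n$ holds $\{h_i,e_i\}$. She values this pair at $k$ and values $h_{i+1}$ at $k+1$. Thus
$$p(h_{i+1})>p(h_i)+p(e_i)>(1+1/k)\,p(h_i).$$
Since $(1+1/k)^{n-1}\ge 2^{(n-1)/k}\ge n\ge k$, we get $p(h_n)>k\,p(h_1)$. But agent $n$ strictly prefers $k$ units of $h_1$ to $h_n$, which contradicts the exchange rule. ∎

### 3.3 Capped demand

**Theorem 3.4.** Let $n\ge16$ and $k=\lfloor (n/2)^{1/3}\rfloor$. There is an additive market with $n$ agents and max-min value at least $k-1$, in which every capped equilibrium leaves some agent with value at most 2.

The blocks below, in which many agents compete for one spare item, resemble the integrality gap example of Bansal and Sviridenko [BS06].

*Proof.* There are $k^2$ blocks. Block $t$ contains a house $h_t$, a suite $y_t$, and $k$ rooms. Its agents are an owner and $k$ tenants, one for each room. One further agent is the collector.

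- The owner of block $t$ values $h_t$ at $k-1$ and each room of her block at $1$.
- A tenant of block $t$ values her own room at $k$ and $y_t$ at $k+1$.
- The collector values every suite at $1/k$ and every house at $k+1$.

This uses $k^3+k^2+1\le 2k^3\le n$ agents. For each remaining agent we add an item that she values at $k$. All unspecified values equal $1/m$, so they contribute at most 1 to any agent.

Give houses to owners, rooms to tenants, all suites to the collector, and the added items to the remaining agents. Then everyone has value at least $k-1$.

Assume that some capped equilibrium gives every agent value greater than 2. Every tenant holds her room or the suite of her block. So in each block at most one room is not held by its tenant. An owner without her house would therefore have value at most 2, so every owner holds her house. The collector then holds no house, so she holds more than $k$ suites. Let $Q$ be the set of their blocks.

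Fix $t\in Q$. All tenants of block $t$ hold their rooms and prefer $y_t$, so each room costs less than $p(y_t)$. The owner prefers the $k$ rooms to $h_t$, so $p(h_t)<k\,p(y_t)$. Summing over $Q$,
$$\sum_{t\in Q}p(y_t)>\frac1k\sum_{t\in Q}p(h_t)\ge\min_{t\in Q}p(h_t).$$
The collector can thus exchange her suites, worth at most $k$, for a house, worth $k+1$. This is a contradiction. ∎

## 4 Pricing and Budgets that Approximate Arbitrary Targets

**Theorem 4.1.** In every market with $n\ge2$ agents and positive additive valuations:

1. every target is $160n$-approximated by an equilibrium allocation;
2. every target with one item per agent is $(80n/\ln n)$-approximated by an equilibrium allocation.

These equilibria are for unrestricted demand, so they are also capped equilibria.

### 4.1 Overview

Every agent bids on every item, and the price of an item is its highest bid. Each agent scales her bids by a multiplier, as in first-price pacing equilibria [CKP+22].

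The toy example shows that bids cannot be proportional to values. The usual remedy in max-min allocation is to truncate large values [BS06]. Plain truncation does not give an exact equilibrium. An agent who holds a valuable item and a few small ones could afford a much better item on which she bids the same amount.

We therefore let bids keep growing in a short window above the value of each item that the agent might receive. Which items these are depends on the prices, so the windows are found together with the prices, by a fixed point (Section 4.2).

The fixed point comes with a fractional allocation. We show that suitable roundings of it admit no profitable deviation (Section 4.3). One such rounding serves all agents, provided that a quantity $\Delta$, the *shortfall*, is less than 1 (Section 4.4). Finally, we use the target to bound $\Delta$ (Section 4.5).

### 4.2 Bids and the fixed point

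Scaling an agent's valuation does not change the problem. We use the following normalizations.

- For part 1, $v_i(S_i)=2$ for all $i$, and $\gamma=1/(20n)$.
- For part 2, $v_i(S_i)=1$ for all $i$, and $\gamma=(\ln n)/(20n)$.

In both cases let $\delta=\gamma/4$, $V=\max_i v_i(I)\ge1$, and $\omega=\gamma^2/V$. Item $j$ is *small* for agent $i$ if $v_{i,j}<\delta$, and *large* otherwise. A large item is *heavy* for $i$ if $v_{i,j}\ge1$.

A *state* consists of:

- a multiplier $w_i\in[\omega,1]$ for each agent $i$;
- an activity $a_{i,j}\in[0,1]$ for each agent $i$ and each item $j$ that is heavy for her;
- a fractional allocation $x\ge0$ with $\sum_i x_{i,j}=1$ for all $j$.

Given a state, let
$$A_i=\sum_j a_{i,j},\qquad \tau_i=1+\gamma(A_i+1)+\frac{\gamma^2}{w_i}.$$
Define a slope $f_i(t)=1$ for $0\le t\le\tau_i$. For $t>\tau_i$ let
$$f_i(t)=\max\{a_{i,j}: j\text{ is heavy for }i,\ v_{i,j}\le t\le v_{i,j}+\gamma\},$$
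where an empty maximum is 0. Let $\varphi_i(u)=\int_0^u f_i(t)\,dt$. The bids and prices are
$$\beta_{i,j}=w_i\,\varphi_i(v_{i,j}),\qquad p_j=\max_i\beta_{i,j}.$$

Since $0\le f_i\le1$, both $\varphi_i(u)$ and $u-\varphi_i(u)$ are nondecreasing. Also,
$$\min(u,\tau_i)\le\varphi_i(u)\le\min(u,\ \tau_i+\gamma A_i).\tag{1}$$
Hence agent $i$ bids at least $w_i$ on every heavy item, and all her bids are strictly below
$$H_i:=w_i\bigl(\tau_i+\gamma(A_i+1)\bigr)=w_i+2\gamma w_i(A_i+1)+\gamma^2.\tag{2}$$

We measure what agent $i$ receives in $x$ by
$$\ell_i=\sum_{j\text{ large for }i}x_{i,j},\qquad s_i=\sum_{j\text{ small for }i}x_{i,j}v_{i,j},\qquad M_i=\ell_i+\max\{0,\ s_i/\delta-2\}.$$

**Lemma 4.2.** There is a state in which:

- (F1) if $x_{i,j}>0$, then $\beta_{i,j}=p_j$;
- (F2) for $j$ heavy for $i$, we have $a_{i,j}=1$ if $p_j<H_i$, and $a_{i,j}=0$ if $p_j>H_i$;
- (F3) $w_i=1$ if $M_i<1$, and $w_i=\omega$ if $M_i>1$.

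*Proof.* The states form a compact convex set $K$, a product of intervals and simplices. Define a vector field $G$ on $K$ whose coordinates for $x_{i,j}$, $a_{i,j}$ and $w_i$ are $\beta_{i,j}$, $H_i-p_j$ and $1-M_i$, respectively.

Between two states, $\varphi_i(u)$ changes by at most $|\tau_i-\tau_i'|+\gamma\sum_j|a_{i,j}-a'_{i,j}|$. So $G$ is continuous.

Let $\Pi$ be the Euclidean projection onto $K$. By Brouwer's theorem, the map $\xi\mapsto\Pi(\xi+G(\xi))$ has a fixed point $\xi$. It satisfies $G(\xi)\cdot(\xi'-\xi)\le0$ for all $\xi'\in K$. Varying one factor of the product at a time gives (F1)–(F3). ∎

Fix such a state. Call agent $i$ *sated* if $M_i>1$.

- A sated agent has $w_i=\omega$, so $\tau_i\ge V$ and $\beta_{i,j}=\omega v_{i,j}$ for all $j$.
- An unsated agent has $\ell_i\le1$ and $s_i\le3\delta$.

### 4.3 No deviations

**Lemma 4.3.** Let $X_i\subseteq\{j:x_{i,j}>0\}$. Suppose that either $i$ is sated, or $X_i$ consists of at most one large item and of small items with total value less than $\gamma$. Then every bundle $z$ with $p(z)\le p(X_i)$ satisfies $v_i(z)\le v_i(X_i)$.

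*Proof.* If $i$ is sated, then by (F1), $\omega v_i(z)\le p(z)\le p(X_i)=\omega v_i(X_i)$.

Otherwise let $u=v_i(X_i)$. We claim that
$$p(X_i)=w_i\varphi_i(u),\quad\text{and}\quad f_i=1\text{ on some interval }[u,u']\text{ with }u'>u.\tag{3}$$
If $X_i$ has no heavy item, then $u<1+\gamma\le\tau_i$, and (3) follows from (F1).

Suppose that $X_i$ has a heavy item $g$. Then $p_g=\beta_{i,g}<H_i$, so $a_{i,g}=1$ by (F2). Thus $f_i=1$ on $[v_{i,g},v_{i,g}+\gamma]$. Since $v_{i,g}\le u<v_{i,g}+\gamma$, we get
$$p(X_i)=w_i\bigl(\varphi_i(v_{i,g})+u-v_{i,g}\bigr)=w_i\varphi_i(u),$$
and (3) holds again.

Now let $p(z)\le p(X_i)$. Prices are at least bids, so by (1) and (3),
$$\sum_j z_j\,\varphi_i(v_{i,j})\le\varphi_i(u)\le\tau_i+\gamma A_i<2\tau_i.$$
Hence $z$ contains at most one unit of value above $\tau_i$. Every other unit has $\varphi_i(v_{i,j})=v_{i,j}$.

If there is no unit of value above $\tau_i$, then $v_i(z)\le\varphi_i(u)\le u$. Otherwise let $j$ be its item. Since $\varphi_i(v_{i,j})\le\varphi_i(u)$, the second part of (3) gives $v_{i,j}\le u$. Therefore
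$$v_i(z)\le\varphi_i(u)+\bigl(v_{i,j}-\varphi_i(v_{i,j})\bigr)\le\varphi_i(u)+\bigl(u-\varphi_i(u)\bigr)=u.\qquad∎$$

### 4.4 Rounding the allocation

Let $D=\{i:\ell_i<1\text{ and }s_i\le2\delta\}$, and define the *shortfall*
$$\Delta=\sum_{i\in D}(1-\ell_i).$$
Every $i\in D$ has $M_i=\ell_i<1$. So she is unsated, and $w_i=1$ by (F3).

We use the following consequence of total unimodularity [BCKM13, Theorem 1]. A family of sets is *laminar* if any two of its members are nested or disjoint.

> Let $\mathcal F$ be the union of two laminar families of sets of agent–item pairs, containing all singletons. Every real matrix $x$ is the expectation of a random integer matrix whose sum over each $F\in\mathcal F$ is always the floor or the ceiling of the sum of $x$ over $F$.

The way we control values with it goes back to Shmoys and Tardos [ST93].

**Proposition 4.4.** If $\Delta<1$, then there is an equilibrium in which every agent has value at least $\delta$.

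*Proof.* The first family has, for each item, the set of all pairs with that item. The second family has all singletons and, for each agent $i$, the following sets of her pairs: all her large items, and every prefix of her small items in order of decreasing value. We obtain a random allocation $X$ with $X_i\subseteq\{j:x_{i,j}>0\}$.

Let $u_1\ge\dots\ge u_r$ be the values of agent $i$'s small items, and let $u_{r+1}=0$. Let $d_t\in[-1,1]$ be the rounding error on her $t$-th prefix. The value of her small items in $X_i$ differs from $s_i$ by
$$\Bigl|\sum_{t=1}^r(u_t-u_{t+1})d_t\Bigr|\le u_1<\delta.$$
So an unsated agent receives at most one large item, and small items of value less than $4\delta=\gamma$. By Lemma 4.3, every outcome $X$ is an equilibrium with prices $p$ and budgets $b_i=p(X_i)$.

An agent outside $D$ has $\ell_i\ge1$ or $s_i>2\delta$, so she always receives value at least $\delta$. An agent in $D$ receives a large item with probability $\ell_i$. The expected number of agents in $D$ without a large item is therefore $\Delta<1$. In some outcome there is no such agent. ∎

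### 4.5 Bounding the shortfall

An agent may pay up to $H_i$ for a large item, whereas she may bid as little as $w_i$ on a heavy item of her target. We must show that these differences do not accumulate. The key is that the interval $J_i=[w_i,H_i]$ is long only if it contains many prices.

Let $\mu_j$ be the fraction of item $j$ held in $x$ by unsated agents for whom $j$ is large. For an interval $J$, let $\mu(J)=\sum_{j:p_j\in J}\mu_j$.

**Lemma 4.5.** The following hold.

- (a) $\sum_j\mu_j\le n$ and $\sum_j(1-\mu_j)p_j\le\gamma n$.
- (b) If $p_j>\gamma$, then $\mu_j=1$.
- (c) $w_iA_i\le w_i\mu(J_i)+\gamma n$ for every $i$. If $w_i>\gamma$, then $A_i\le\mu(J_i)$.
- (d) Every family of intervals $J_i$ has a subfamily with the same union and with $\sum\mu(J_i)\le2n$.

*Proof.* (a) The first bound holds because unsated agents have $\ell_i\le1$. For the second, use (F1). An unsated agent spends $w_is_i\le3\delta\le\gamma$ on small items, and a sated agent spends at most $\omega V\le\gamma$ in total.

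(b) If $\mu_j<1$, then part of $j$ is held by a sated agent or as a small item. In both cases the winning bid is at most $\gamma$.

(c) If $a_{i,j}>0$, then $p_j\le H_i$ by (F2), and $p_j\ge w_i$ because $j$ is heavy for $i$. So $A_i$ is at most the number of items priced in $J_i$. Each such item satisfies $w_i\le w_i\mu_j+(1-\mu_j)p_j$. The two claims now follow from (a) and (b).

(d) Take a minimal subfamily with the same union. Among any three intervals with a common point, one is contained in the union of the other two. So no point is covered more than twice, and (a) applies. ∎

#### 4.5.1 Arbitrary targets

**Lemma 4.6.** Under the normalization for part 1, $\Delta\le0.9$.

*Proof.* Here $\gamma n=1/20$. By (2) and Lemma 4.5(c), the length of $J_i$ satisfies
$$|J_i|\le2\gamma w_i\mu(J_i)+2\gamma^2n+2\gamma+\gamma^2\le2\gamma w_i\mu(J_i)+4\gamma.$$
Call $J_i$ *long* if $|J_i|>8\gamma$. A long interval therefore has $|J_i|\le4\gamma w_i\mu(J_i)$.

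We contract the long intervals. Let $U$ be their union, and let $\psi(t)$ be the length of $[0,t]\setminus U$. The set $U\cap[0,t]$ is covered by the long intervals with $w_i\le t$. By Lemma 4.5(d), its length is at most $4\gamma t\cdot2n\le t/2$. So $\psi$ is nondecreasing, and
$$t/2\le\psi(t)\le t,\qquad \psi(H_i)\le\psi(w_i)+8\gamma\ \text{ for all }i.\tag{4}$$

We estimate $\sum_j\psi(p_j)$ in two ways.

First we use the target. If $S_i$ contains an item $j$ that is heavy for $i$, then $\psi(p_j)\ge\psi(w_i)$. Otherwise $p_j\ge w_iv_{i,j}$ for all $j\in S_i$, and so
$$\sum_{j\in S_i}\psi(p_j)\ge w_iv_i(S_i)/2=w_i\ge\psi(w_i).$$
The sets $S_i$ are disjoint, so $\sum_j\psi(p_j)\ge\sum_i\psi(w_i)$.

Next we use $x$. Every item of which agent $i$ holds a part costs less than $H_i$. By Lemma 4.5(a) and (4),
$$\sum_j\psi(p_j)\le\sum_{i\text{ unsated}}\ell_i\,\psi(H_i)+\gamma n\le\sum_{i\text{ unsated}}\ell_i\,\psi(w_i)+9\gamma n\le\sum_i\psi(w_i)-\Delta\,\psi(1)+9\gamma n.$$
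The last step uses $\ell_i\le1$ for unsated agents and $w_i=1$ for $i\in D$.

Comparing the two estimates and using $\psi(1)\ge1/2$ gives $\Delta\le18\gamma n=0.9$. ∎

#### 4.5.2 Targets with one item per agent

**Lemma 4.7.** Under the normalization for part 2, $\Delta=0$.

*Proof.* Let $\lambda=\gamma n=(\ln n)/20$. Then
$$\gamma\le4\gamma(1+\lambda)=\frac{4\lambda(1+\lambda)}{n}\le\frac{e^{10\lambda}}{n}=n^{-1/2}.$$
We first find a price level $P\in(n^{-1/2},1)$ that lies in no interval $J_i$.

If $w_i\le\gamma$, then (2) and Lemma 4.5(a,c) give $H_i\le\gamma+4\gamma\lambda+3\gamma^2\le4\gamma(1+\lambda)$. So $J_i$ does not meet $(n^{-1/2},1)$.

If $w_i>\gamma$, then (2) and Lemma 4.5(c) give $\ln(H_i/w_i)\le2\gamma\mu(J_i)+3\gamma$. By Lemma 4.5(d), the union of these intervals has length at most $4\gamma n+3\gamma n=7\lambda$ on a logarithmic scale. On that scale $(n^{-1/2},1)$ has length $10\lambda$. So $P$ exists.

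Let $N=\{j:p_j>P\}$ and $B=\{i:w_i>P\}$. The target item of each $i\in B$ is heavy for her, so it lies in $N$. Hence $|N|\ge|B|$.

If agent $i$ holds part of an item in $N$, then $H_i>P$. Since $P\notin J_i$, she belongs to $B$. By Lemma 4.5(b), the item is large for her. Agents in $B$ are unsated, and $D\subseteq B$. Therefore
$$|N|\le\sum_{i\in B}\ell_i\le|B|-\Delta,$$
and so $\Delta=0$. ∎

*Proof of Theorem 4.1.* By Lemmas 4.6 and 4.7, Proposition 4.4 applies in both cases. In part 1, every agent gets at least $\delta=1/(80n)$ against a target value of 2. In part 2, she gets at least $\delta=(\ln n)/(80n)$ against a target value of 1. ∎

Together with Theorem 3.1, we obtain:

**Corollary 4.8.** For positive additive valuations and unrestricted demand, the optimal approximation factor for targets with one item per agent is $\Theta(n/\log n)$. For arbitrary targets, and for the max-min value, it lies between $\Omega(n/\log n)$ and $160n$.

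## 5 Submodular Valuations

We now show that no bound in terms of $n$ is possible for submodular valuations. For divisible items, bundles are vectors in $[0,1]^m$, as in [AFFM21], and an equilibrium allocates every item fully. A smooth valuation is *submodular* if all its second partial derivatives are nonpositive.

**Theorem 5.1.**

1. For every $0<\varepsilon\le1/8$ there are two increasing submodular valuations on four divisible items, both within a factor $1-6\varepsilon$ of the same additive valuation, such that every equilibrium gives everything to one agent.
2. For every $m=4k$ there are two increasing submodular valuations on $m$ indivisible items, with max-min value at least $3/2$, such that every capped equilibrium leaves some agent with value at most $16/\sqrt m$.

One agent prefers rows and the other prefers columns, a familiar device in fair division. The averaging step is the one behind the maximin share guarantee of [BNT21].

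*Proof.* Arrange four items in a square. Write a bundle as $y=(a,b,c,d)$, with rows $(a,b)$ and $(c,d)$ and size $|y|=a+b+c+d$. Define
$$R(y)=(a+b)(c+d)+\tfrac12\bigl((a-b)^2+(c-d)^2\bigr),$$
$$C(y)=(a+c)(b+d)+\tfrac12\bigl((a-c)^2+(b-d)^2\bigr).$$
Both are nonnegative, and
$$R(y)+C(y)=(a+d)^2+(b+c)^2\ge|y|^2/2.\tag{5}$$
With $F_1(t)=t-\varepsilon t^2/2$, let
$$v_1(y)=F_1(|y|)-\varepsilon R(y),\qquad v_2(y)=F_1(|y|)-\varepsilon C(y).$$

Expanding gives $v_1(y)=|y|-\varepsilon\bigl(a^2+b^2+c^2+d^2+2(a+b)(c+d)\bigr)$. Its first partial derivatives lie in $[1-6\varepsilon,1]$, and its second partial derivatives are nonpositive. So $v_1$ is increasing and submodular, and $(1-6\varepsilon)|y|\le v_1(y)\le|y|$. The same holds for $v_2$, by transposing the square.

For part 2, set $\varepsilon=1/8$ and cut each item into $k$ equal indivisible pieces, each with its own price. The induced set functions are submodular. Giving each agent one row yields values at least $2-4\varepsilon=3/2$. For part 1, let $k$ be any positive integer. We treat both parts together.

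Since $C(\mathbf 1-y)=4-2|y|+C(y)$, we have
$$v_2(\mathbf 1-y)=F_2(|y|)-\varepsilon C(y),\qquad\text{where }F_2(t)=F_1(4-t)-\varepsilon(4-2t).$$
On $[0,2]$, $F_1$ is strictly increasing, $F_2$ is strictly decreasing, and both are 1-Lipschitz.

Consider an equilibrium, capped in the case of part 2. The total price is positive, since otherwise both agents would demand everything. Normalize it to 4.

Let $\sigma=2/k$, and let $s\in[0,2]$ be a multiple of $\sigma$. Choose a random row and take an $s/2$ fraction of both its items, with uniformly random pieces in part 2. This bundle has $R=0$ and expected price $s$. The same construction with columns gives $C=0$, and agent 2 can buy the complement. Hence:

- agent 1 can obtain value $F_1(s)$ at price at most $s$;
- agent 2 can obtain value $F_2(s)$ at price at most $4-s$.

Let agent 1 hold $y$, of size $t$ and price $\pi$. By symmetry we may assume that $t\le2$, and that $\pi\le2$ if $t=2$. Suppose $t>0$. Let $s_-$ be the largest multiple of $\sigma$ strictly below $t$. Let $s_+$ be the smallest multiple strictly above $t$, or $s_+=2$ if $t=2$.

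If $\pi<s_-$, then agent 2 can afford value $F_2(s_-)>F_2(t)$, which is more than she has. If $\pi>s_+$, then $t<2$, and agent 1 can afford value $F_1(s_+)>F_1(t)$, which is more than she has. So $s_-\le\pi\le s_+$.

It follows that agent 1 can afford value $F_1(s_-)$ and agent 2 can afford value $F_2(s_+)$. Therefore
$$\varepsilon R(y)\le F_1(t)-F_1(s_-)\le\sigma,\qquad \varepsilon C(y)\le F_2(t)-F_2(s_+)\le\sigma.$$
By (5), $t^2\le8/(\varepsilon k)$. In part 1 this holds for every $k$, so $t=0$. In part 2 it gives $v_1(y)\le t\le8/\sqrt k=16/\sqrt m$. ∎

## 6 Discussion and Open Problems

For divisible items and additive agents, a planner who controls the budgets loses nothing by using a market. With indivisible items she can be forced to lose a factor polynomial in the number of agents, but the loss is bounded independently of the number of items. With submodular valuations it is unbounded already for two agents.

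Two gaps remain. Under unrestricted demand, our bounds match for targets with one item per agent, and differ by a factor of $\log n$ for arbitrary targets. Under capped demand the gap is wider, between $\Omega(n^{1/3})$ and $O(n)$.

Finally, Theorem 4.1 is an existence result. In [AFFM21], the fixed point can be computed by a linear program. We do not know whether an equilibrium that $O(n)$-approximates a given target can be found in polynomial time.
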